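# Conditions for the Pareto optimality of aggregate reinsurance policies on dependent lines of business

Claude

*Autonomous unpublished manuscript*

**Abstract** Lo and Tang (2019) determined the Pareto-optimal reinsurance policies on a single loss under distortion risk measures. This article extends their theorem to a portfolio of dependent lines and to all indemnities that are non-decreasing and 1-Lipschitz in each line. Their policies, applied to the aggregate loss, remain optimal in this larger class under two conditions besides integrability.

First, the joint density is log-concave and multivariate totally positive of order two (MTP₂), up to a smooth factor obeying an explicit curvature condition. The multivariate Pareto law is included. Second, some concave function lies between the two weighted distortions. This holds for every weight if the insurer's distortion is concave, or if the reinsurer's is concave and the expected value premium is used. The other party's distortion is then arbitrary, and the Pareto frontier and the solutions under individual risk constraints carry over as well.

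The curvature condition is necessary if the conclusion is to hold for all log-concave MTP₂ reweightings and all such preferences. The second condition is necessary, for the conclusion to hold on all these portfolios, when the weighted distortions are continuous and do not cross.

**Keywords** Distortion · 1-Lipschitz · Total positivity · Dispersive order · Localization · Pareto frontier

## 1 Introduction

A decision maker who balances several criteria usually searches among rules that depend on a convenient summary of the available information. The resulting compromise is efficient only if nothing is gained by looking behind the summary. In reinsurance, the criteria are the risks of the insurer and the reinsurer, and the customary summary is the aggregate loss of the portfolio.

For policies written on one loss, the bilateral problem is well understood. Lo and Tang (2019), building on Assa (2015), Zhuang et al. (2016) and Cai et al. (2017), minimized any weighted sum of two distortion risk measures (DRMs) over non-decreasing 1-Lipschitz indemnities. Risk constraints were treated under general DRMs by Jiang et al. (2018), under expected utility objectives by Ghossoub et al. (2022), and for many parties by Bernard et al. (2026). In these constrained models the indemnity is a function of one loss.

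An insurer, however, may cede its lines separately, impose line-specific deductibles, or combine these with an aggregate cover, all without creating an incentive to inflate claims. Under risk aversion on both sides such freedom is worthless, by comonotonic improvement (Landsberger and Meilijson (1994)); see also Raviv (1979) and Gollier and Schlesinger (1995) on umbrella policies. That argument is unavailable for Value-at-Risk (VaR), and its conclusion can fail.

To see this, let two lines take the values $(0,0)$, $(1,0)$, $(0,1)$ with probabilities $0.92$, $0.04$, $0.04$. Let the insurer minimize its 95% VaR, and let the premium be $1.1$ times the expected indemnity. The best aggregate policy leaves a risk of $0.088$, whereas ceding only the second line leaves $0.044$.

Existing multi-line studies take other routes. Cai and Wei (2012) and Cheung et al. (2014) confine attention to separate treaties on each line. Acciaio et al. (2025) and Shyamalkumar and Wang (2026) allow joint treaties but do not impose the coordinatewise monotonicity that rules out moral hazard. Ghossoub et al. (2025, 2026) study non-concave DRMs over allocations that need not be monotone, where the frontier may even be non-convex.

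This article admits every joint treaty under which both parties' losses are non-decreasing in every line. Its contributions are as follows.

- Theorem 3.1 gives a class of dependent portfolios for which the ceded loss of any such treaty has the same distribution as that of an aggregate policy. The class contains all log-concave MTP₂ densities and their products with smooth log-convex functions of the aggregate loss. Its defining condition is exact among conditions stable under log-concave MTP₂ reweighting.
- Theorem 3.2 extends Theorem 3.1 of Lo and Tang (2019) to these portfolios and characterizes all solutions, provided a concave function separates the two weighted distortions. Neither distortion need be concave.
- When the separation holds for every weight, Corollary 3.1 and Theorem 4.1 give the Pareto frontier and the constrained solutions.

Theorem 3.1 is an isoperimetric statement. Its ancestors are the inequalities of Harper (1966) and Bollobás and Leader (1991) on the cube, the Gaussian inequality (Borell (1975)), and the results of Efron (1965) and Lewis and Thompson (1981) on sums of independent log-concave variables. The proof adapts the bisection method of Payne and Weinberger (1960) and Lovász and Simonovits (1993), in the extremal form of Fradelizi and Guédon (2004). Here only cuts that preserve total positivity may be used. The bisection therefore stops in dimension two, where a separate argument is needed.

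Section 2 sets up the model. Section 3 proves the main results and examines their hypotheses, Section 4 adds risk constraints, and Section 5 concludes.

## 2 DRM-based multi-line reinsurance model

### 2.1 Distortion risk measures

For a non-negative random variable $Y$, let $S_Y$ be its survival function and $F_Y^{-1}$ its left-continuous quantile function. For a Borel function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$, put
$$\rho_\varphi(Y)=\int_0^\infty \varphi(S_Y(t))\,dt$$
whenever the integral converges absolutely.

The insurer and the reinsurer use distortion functions $g_i$ and $g_r$, which are non-decreasing with $g(0)=g(0_+)=0$ and $g(1)=1$. The premium for a ceded loss $Y$ is $\rho_h(Y)$, where $h$ is non-decreasing with $h(0)=h(0_+)=0$. The expected value premium corresponds to $h(p)=(1+\theta)p$.

### 2.2 Model set-up

Vectors are ordered componentwise, $\vee$ and $\wedge$ denote componentwise maximum and minimum, and $|\mathbf x|=x_1+\dots+x_d$. A set closed under $\vee$ and $\wedge$ is a *lattice*. A function $f\ge0$ is *MTP₂* if $f(\mathbf x)f(\mathbf y)\le f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)$ for all $\mathbf x,\mathbf y$.

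The portfolio is a non-negative random vector $\mathbf X=(X_1,\dots,X_d)$ with aggregate loss $X=|\mathbf X|$. The feasible policies are
$$\mathcal I_d=\{I:\mathbb R_+^d\to\mathbb R \mid I(\mathbf 0)=0,\ \ 0\le I(\mathbf y)-I(\mathbf x)\le|\mathbf y|-|\mathbf x|\text{ for }\mathbf x\le\mathbf y\}.$$
The retention $R(\mathbf x)=|\mathbf x|-I(\mathbf x)$ also belongs to $\mathcal I_d$. The class $\mathcal I_1$ is that of Lo and Tang (2019). We identify $J\in\mathcal I_1$ with the *aggregate policy* $\mathbf x\mapsto J(|\mathbf x|)$.

Whenever risks are evaluated, $\mathbb E[X]$, $\rho_{g_i}(X)$, $\rho_{g_r}(X)$ and $\rho_h(X)$ are assumed finite.

**Lemma 2.1 (Properties of $\rho_\varphi$)** *Suppose that $|\varphi(p)|\le C\,[p+g_i(p)+g_r(p)+h(p)]$ for some constant $C$.*

*(a) For $J\in\mathcal I_1$, $\rho_\varphi(J(X))=\int_0^\infty\varphi(S_X(t))J'(t)\,dt$.*

*(b) If $\varphi$ is concave, $Y,Z\ge0$ and $Y+Z=X$, then $\rho_\varphi(X)\le\rho_\varphi(Y)+\rho_\varphi(Z)$.*

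*(c) If $\varphi$ is strictly concave and equality holds in (b), then $Y=F_Y^{-1}(U)$ almost surely, where $U$ is any uniform variable with $X=F_X^{-1}(U)$.*

*Proof* Part (a) is the representation of Cheung and Lo (2017). It follows by substituting $J(t)$ for the integration variable, since $\{J(X)>J(t)\}=\{X>t\}$ wherever $J'(t)>0$.

For bounded variables, (b) is the subadditivity of signed Choquet integrals with concave $\varphi$ (Wang et al. (2020), Theorem 3). In general, apply it to $Y\wedge n$ and $Z\wedge n$. The survival function of their sum is at most $S_X$ and equals $S_X$ on $[0,n)$, so dominated convergence applies.

For (c), choose a finite measure $m\le-\varphi''$ with full support in $(0,1)$. Then $\varphi(p)-\int(p\wedge s)\,m(ds)$ is concave. By (b), equality must also hold for $p\mapsto p\wedge s$ for $m$-almost every $s$, and by continuity for every $s$. Thus
$$\int_{1-s}^1F_Y^{-1}+\int_{1-s}^1F_Z^{-1}=\mathbb E[X1_{\{U>1-s\}}].$$
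Since $\mathbb E[Y1_{\{U>1-s\}}]\le\int_{1-s}^1F_Y^{-1}$, and likewise for $Z$, both bounds are equalities. Hence $\mathbb E[Y\mid U]=F_Y^{-1}(U)$, which has the law of $Y$. The equality case of Jensen's inequality for $\sqrt{1+y^2}$ gives $Y=\mathbb E[Y\mid U]$. □

**Definition 2.1 (Aggregable portfolio)** $\mathbf X$ is *aggregable* if for every $I\in\mathcal I_d$ there is $J\in\mathcal I_1$ such that $J(X)$ and $I(\mathbf X)$ have the same distribution.

This property can be expressed through the dispersive order.

**Lemma 2.2 (Quantile criterion)** *$\mathbf X$ is aggregable if and only if, for all $I\in\mathcal I_d$ and $0<u<v<1$,*
$$F_{I(\mathbf X)}^{-1}(v)-F_{I(\mathbf X)}^{-1}(u)\le F_X^{-1}(v)-F_X^{-1}(u).\tag{2.1}$$

*Proof* Necessity follows from $F_{J(X)}^{-1}=J\circ F_X^{-1}$. Conversely, set $J(0)=0$ and $J(F_X^{-1}(u))=F_{I(\mathbf X)}^{-1}(u)$. By (2.1) and $0\le I(\mathbf X)\le X$, this defines a non-decreasing 1-Lipschitz function on a subset of $\mathbb R_+$. The formula $s\mapsto\inf_t\{J(t)+(s-t)_+\}$ extends it to a member of $\mathcal I_1$. □

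### 2.3 Pareto-optimal reinsurance policies

The risks of the insurer and the reinsurer are
$$x(I)=\rho_{g_i}(R(\mathbf X))+\rho_h(I(\mathbf X)),\qquad y(I)=\rho_{g_r}(I(\mathbf X))-\rho_h(I(\mathbf X)).$$
A policy is *Pareto-optimal* if no member of $\mathcal I_d$ lowers one of these without raising the other. For $\lambda\in[0,1]$, define the *weighted distortions*
$$G=\lambda g_i,\qquad H=(1-\lambda)g_r+(2\lambda-1)h,$$
and put $r=H-G$. The weighted sum problem is
$$\inf_{I\in\mathcal I_d}\,[\lambda x(I)+(1-\lambda)y(I)]=\inf_{I\in\mathcal I_d}\,[\rho_G(R(\mathbf X))+\rho_H(I(\mathbf X))].\tag{2.2}$$

## 3 Characterization of Pareto-optimal reinsurance policies

### 3.1 Aggregable portfolios

**Theorem 3.1 (Curvature criterion)** *Let $O\subset(0,\infty)^d$ be a product of open intervals, and let $V\in C^2(O)$ have Hessian $V''$. The following are equivalent.*

*(a) At every point of $O$,*
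$$\mathbf a^\top V''\mathbf b\le\min\{0,\ \mathbf a^\top V''\mathbf a\}\tag{3.1}$$
*for all $\mathbf a,\mathbf b\ge\mathbf 0$ with disjoint supports and $|\mathbf a|=|\mathbf b|=1$.*

*(b) Every portfolio with a density of the form $f_0\,e^{-V}1_O$, where $f_0:\mathbb R^d\to[0,\infty)$ is log-concave and MTP₂, is aggregable.*

The proof uses two published facts.

- A weak limit of probability measures with log-concave densities has convex support and a log-concave density on the affine hull of that support (Borell (1974)). This density is positive and continuous on the relative interior.
- If non-negative functions satisfy $f_1(\mathbf x)f_2(\mathbf y)\le f_3(\mathbf x\vee\mathbf y)f_4(\mathbf x\wedge\mathbf y)$ for all $\mathbf x,\mathbf y$, then $\int f_1\int f_2\le\int f_3\int f_4$ (Karlin and Rinott (1980), Theorem 2.1).

*Proof of (a) ⇒ (b)* Fix $I\in\mathcal I_d$, real numbers $k,c$, and $0<t<t'$. We prove that
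$$\mathbb P(I(\mathbf X)\le k)>\mathbb P(X<c)\quad\Longrightarrow\quad\mathbb P(I(\mathbf X)<k+t')\ge\mathbb P(X\le c+t).\tag{3.2}$$
This suffices. Taking $k=F_{I(\mathbf X)}^{-1}(u)$, $c<F_X^{-1}(u)$ and $t=F_X^{-1}(v)-c$ gives $F_{I(\mathbf X)}^{-1}(v)\le k+t'$. Letting $t'\downarrow t$ and $c\uparrow F_X^{-1}(u)$ yields (2.1).

Suppose that (3.2) fails, and define the upper semicontinuous functions
$$\chi_1=(1_{\{I\le k\}}-1_{\{|\mathbf x|<c\}})e^{-V},\qquad \chi_2=(1_{\{|\mathbf x|\le c+t\}}-1_{\{I<k+t'\}})e^{-V}.$$
For a sufficiently large compact box $B\subset O$, the probability measure $\nu_0$ with density proportional to $f_01_B$ satisfies $\delta:=\int\chi_1\,d\nu_0>0$ and $\int\chi_2\,d\nu_0>0$.

**Step 1: An extremal counterexample.** Let $\mathcal P$ be the weak closure of the set of probability measures on $B$ with a log-concave MTP₂ density. It is compact. By upper semicontinuity, $\int\chi_2\,d\nu$ attains its maximum over $\{\nu\in\mathcal P:\int\chi_1\,d\nu\ge\delta\}$, and the maximizers form a compact set. Choose a maximizer $\nu$ whose barycenter has the largest Euclidean norm. Let $K$ be its support and $\delta_*=\int\chi_1\,d\nu$. Then
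$$\delta_*>0,\qquad\int\chi_2\,d\nu>0.\tag{3.3}$$

Call a half-space $L=\{ax_i-bx_j\le e\}$, with $a,b\ge0$ and $i\ne j$, a *balanced cut* if
$$\nu(\partial L)=0,\qquad 0<\nu(L)<1,\qquad\int_L(\chi_1-\delta_*)\,d\nu=0.$$
No balanced cut exists. Indeed, $L$ and its complement are convex lattices, so conditioning on either preserves log-concave MTP₂ densities. Since $\nu(\partial L)=0$, both conditional measures of $\nu$ lie in $\mathcal P$. Both satisfy the constraint, and $\nu$ is a mixture of them, so both are maximizers. Their barycenters lie on opposite sides of $\partial L$. One of them therefore has a larger norm than the barycenter of $\nu$, a contradiction.

**Step 2: Lattice structure.** Let $C_{\mathbf x}=\mathbf x+[-\varepsilon,\varepsilon]^d$. Then
$$\nu(C_{\mathbf x})\,\nu(C_{\mathbf y})\le\nu(C_{\mathbf x\vee\mathbf y})\,\nu(C_{\mathbf x\wedge\mathbf y}).\tag{3.4}$$
For MTP₂ densities this is the Karlin–Rinott inequality. It passes to weak limits by applying the portmanteau theorem to slightly larger cubes and then shrinking them.

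Consequently $K$ is a convex lattice. Scaling about a relative interior point shows that the linear space $E$ parallel to its affine hull is also a lattice.

**Step 3: The dimension is at most two.** Put $N_i(s)=\int_{\{x_i\le s\}}(\chi_1-\delta_*)\,d\nu$. Let $\mathbf m$ be a relative interior point of $K$, and let the coordinates $x_i,x_j$ be affinely independent on $K$. For $0\le\tau\le1$, the half-space
$$L_\tau=\{(1-\tau)(x_i-m_i)\le\tau(x_j-m_j)\}$$
has a $\nu$-null boundary and measure in $(0,1)$. The integral of $\chi_1-\delta_*$ over $L_\tau$ moves continuously from $N_i(m_i)$ to $-N_j(m_j)$. By Step 1 it never vanishes, so
$$N_i(m_i)N_j(m_j)<0.\tag{3.5}$$
Three real numbers cannot have pairwise negative products. Hence $\dim E\le2$.

If $E\ne\{\mathbf 0\}$, choose a non-zero $\mathbf a\in E$ of minimal support. Replacing it by $\mathbf a\vee(-\mathbf a)$, we may take $\mathbf a\ge\mathbf 0$. If $\dim E=2$, choose similarly a non-zero $\mathbf b\ge\mathbf 0$ in $E$ that vanishes at one coordinate in the support of $\mathbf a$. Minimality forces $\mathbf a\wedge\mathbf b=\mathbf 0$. Normalize so that $|\mathbf a|=|\mathbf b|=1$.

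**Step 4: Dimension at most one.** Here $K$ is totally ordered. Since $\delta_*>0$, some $\mathbf x^*\in K$ has $I(\mathbf x^*)\le k$ and $|\mathbf x^*|\ge c$. Every $\mathbf y\in K$ with $|\mathbf y|\le c+t$ is comparable with $\mathbf x^*$, and so $I(\mathbf y)\le k+t$. Thus $\chi_2\le0$ on $K$, contradicting (3.3).

**Step 5: Dimension two.** Write the points of the affine hull as $\mathbf x^0+z_1\mathbf a+z_2\mathbf b$, where $|\mathbf x^0|=0$, and identify them with $\mathbf z=(z_1,z_2)$. This preserves the order and the coordinate sum. The interior $K^\circ$ is a lattice, because $(\mathbf z+\mathbf u)\vee(\mathbf z'+\mathbf u)=(\mathbf z\vee\mathbf z')+\mathbf u$, and likewise for $\wedge$.

Let $w_0$ be the density of $\nu$ on $K^\circ$, set to zero elsewhere. Equal cubes centered on the plane meet it in congruent rectangles. Letting $\varepsilon\downarrow0$ in (3.4) therefore shows that $w_0$ is MTP₂. The restriction $W$ of $V$ is defined on a rectangle containing $K$. By (3.1), with subscripts denoting partial derivatives,
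$$W_{12}\le\min\{0,W_{11},W_{22}\}.\tag{3.6}$$

Put $w=w_0e^{-W}$ and $\chi=1_{\{I\le k\}}-1_{\{|\mathbf z|<c\}}$. Apply (3.5) with $i$ in the support of $\mathbf a$ and $j$ in that of $\mathbf b$. The continuous functions $N_i$ and $N_j$ have constant, opposite signs on the open ranges of their coordinates. After exchanging $z_1$ and $z_2$ if necessary, and using $\delta_*>0$, we obtain
$$\int_{\{z_1\le s\}}\chi w>0\qquad\text{for all }s>s_0:=\min_K z_1.\tag{3.7}$$
So $\chi=1$ at points of $K$ whose first coordinate is arbitrarily close to $s_0$. By compactness, there is $\mathbf z^*\in K$ with
$$z_1^*=s_0,\qquad I(\mathbf z^*)\le k,\qquad|\mathbf z^*|\ge c.$$

*(i) A translation bound.* Let $\mathbf e=(1,0)$. We claim that, for $\mathbf y\in K^\circ$,
$$1_{\{I(\mathbf y)\le k+t\}}-1_{\{|\mathbf y|<c+t\}}\ge(\chi1_{K^\circ})(\mathbf y-t\mathbf e).\tag{3.8}$$
If $\mathbf y-t\mathbf e\in K^\circ$, this follows from the Lipschitz property. Otherwise we must show that $|\mathbf y|<c+t$ implies $I(\mathbf y)\le k+t$.

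- If $y_2\ge z_2^*$, then $\mathbf y\ge\mathbf z^*$, and $I(\mathbf y)\le k+|\mathbf y|-c$.
- If $y_2<z_2^*$, then $(s_0,y_2)=\mathbf y\wedge\mathbf z^*$ lies in $K$, and $I\le k$ there. The open segment from this point to $\mathbf y$ lies in $K^\circ$. Hence $y_1-t\le s_0$, and $I(\mathbf y)\le k+t$.

Define $\kappa(\mathbf z)=w(\mathbf z+t\mathbf e)/w(\mathbf z)$ on $K^\circ$. Integrating (3.8) against $w$ gives
$$-\int\chi_2\,d\nu\ge\int_{K^\circ}\chi\kappa w.\tag{3.9}$$

*(ii) Monotonicity of $\kappa$.* On $K^\circ$, the ratio $w_0(\mathbf z+t\mathbf e)/w_0(\mathbf z)$ is non-decreasing in $z_2$ by MTP₂ and non-increasing in $z_1$ by log-concavity. Comparing two points through their minimum shows that it is also non-increasing in the direction $(1,-1)$.

The remaining factor of $\kappa$ is $\exp\{-\int_0^tW_1(\mathbf z+s\mathbf e)\,ds\}$. By (3.6), it too is non-decreasing in $z_2$ and non-increasing in the direction $(1,-1)$. Hence $\kappa$ has both properties.

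*(iii) Comparison with the line $|\mathbf z|=c$.* Let $T=\{s:(s,c-s)\in K^\circ\}$. If $\mathbf z\in K^\circ$ and $|\mathbf z|<c$, then $z_1\in T$, because $(z_1,c-z_1)$ lies strictly between $\mathbf z$ and $\mathbf z\vee\mathbf z^*$.

If $s\in T$, then $(s_0,c-s)=(s,c-s)\wedge\mathbf z^*\in K$. For $s_0<s'<s$, the point $(s',c-s)$ is thus in $K^\circ$ and has sum below $c$, so $s'\in T$. Therefore $T$ is empty or an interval with left endpoint $s_0$.

Set $\bar\kappa(s)=\kappa(s,c-s)$ on $T$ and $\bar\kappa=0$ elsewhere. By (ii), $\bar\kappa$ is non-increasing on $(s_0,\infty)$, and on $K^\circ$:

- where $|\mathbf z|<c$, we have $\chi\le0$ and $\kappa(\mathbf z)\le\bar\kappa(z_1)$;
- where $|\mathbf z|\ge c$, we have $\chi\ge0$ and $\kappa(\mathbf z)\ge\bar\kappa(z_1)$.

For every $n$, it follows from (3.7) that
$$\int_{K^\circ}\chi\,(\kappa\wedge n)\,w\ \ge\ \int_0^n\Big(\int_{\{\bar\kappa(z_1)>u\}}\chi w\Big)du\ \ge\ 0.$$
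Since $\kappa w$ is integrable, we may let $n\to\infty$. Then (3.9) contradicts (3.3), which proves (3.2).

*Proof of (b) ⇒ (a)* Suppose that (3.1) fails at $\mathbf x^0$ for $\mathbf a,\mathbf b$. Put $W(\mathbf z)=V(\mathbf x^0+z_1\mathbf a+z_2\mathbf b)$. On a small rectangle $Q=[-2\eta,2\eta]\times[0,\eta]$, either $W_{12}>W_{11}$ throughout or $W_{12}>0$ throughout. For $M\ge0$, let $\mathbf Z$ have density proportional to $w=e^{Mz_1-W}$ on $Q$.

The law of $\mathbf x^0+Z_1\mathbf a+Z_2\mathbf b$ is a weak limit of the laws in (b). To see this, choose $i$ and $j$ in the supports of $\mathbf a$ and $\mathbf b$, and set $z_1=(x_i-x_i^0)/a_i$ and $z_2=(x_j-x_j^0)/b_j$. Take $f_0$ proportional to $e^{Mz_1}$ on the convex lattice
$$\{\mathbf x:\ \mathbf z\in Q,\ \ -\varepsilon\le x_l-x_l^0-z_1a_l-z_2b_l\le\varepsilon\text{ for }l\ne i,j\},$$
and let $\varepsilon\downarrow0$.

Inequality (2.1) survives weak limits, since quantile functions are left-continuous and converge outside a countable set. Apply it to the policy that cedes the lines in the support of $\mathbf a$ in full and a share $\tau\in[0,1]$ of those in the support of $\mathbf b$. It says that the quantile increments of $Z_1+\tau Z_2$ are at most those of $Z_1+Z_2$.

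**Case 1: $W_{12}>W_{11}$.** Take $M=0$. Consider a quantile of $Z_1+\tau Z_2$ that equals $c$ at $\tau=1$, with $c$ near zero. By the implicit function theorem, its derivative at $\tau=1$ is
$$e(c)=\frac{\int_0^\eta z\,w(c-z,z)\,dz}{\int_0^\eta w(c-z,z)\,dz}.$$
Now $e'(c)$ is the covariance of $z$ and $-W_1(c-z,z)$ under the weight $w(c-z,z)$. The second function has derivative $W_{11}-W_{12}<0$, so $e'(c)<0$. Some quantile increment therefore grows when $\tau$ is lowered from $1$, a contradiction.

**Case 2: $W_{12}>0$.** Choose $c_M\in(0,\eta)$ so that $D_0=Q\cap\{z_1\le0\}$ and $D_1=Q\cap\{z_1+z_2\le c_M\}$ have equal probability. Integrate $\partial w/\partial z_1=(M-W_1)w$ along horizontal lines. The terms at the left edge of $Q$ cancel, and so do the terms in $M$. Hence the density of $Z_1$ at $0$ minus that of $Z_1+Z_2$ at $c_M$ is a positive multiple of
$$\mathbb E[W_1(\mathbf Z)\mid D_1]-\mathbb E[W_1(\mathbf Z)\mid D_0].$$

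As $M\to\infty$, the common $w$-mass of $D_0$ and $D_1$ is of order $1/M$. This forces $c_M\to0$, and the conditional law on $D_1$ concentrates at the origin. The first expectation therefore tends to $W_1(0,0)$. The second tends to the average of $W_1(0,z)$ over $[0,\eta]$ with weight $e^{-W(0,z)}$, which is strictly larger.

For large $M$, then, $Z_1$ has the smaller density at this probability level and the steeper quantile function, a contradiction. □

Condition (3.1) is vacuous for $d=1$ and reads $V_{12}\le\min\{0,V_{11},V_{22}\}$ for $d=2$. The following portfolios are aggregable.

1. **Log-concave MTP₂ portfolios**, obtained with $V=0$. They include all densities on the positive orthant proportional to
$$\exp\Big\{-\sum_j\phi_j(x_j)-\sum_{j\ne l}\phi_{jl}(x_j-c_{jl}x_l)\Big\},$$
with convex $\phi_j,\phi_{jl}$ and $c_{jl}\ge0$. The pattern of interactions between lines is arbitrary.
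2. **Frailty models**, obtained with $V=-\log\psi(|\mathbf x|)$ for a smooth positive log-convex $\psi$. Here $\mathbf a^\top V''\mathbf b=\mathbf a^\top V''\mathbf a\le0$. Examples are the multivariate Pareto density proportional to $(1+|\mathbf x|)^{-\xi-d}$, $\xi>0$, and conditionally independent gamma lines with shapes at least one and a common random rate.
3. **Monotone redistributions** $\Phi(\mathbf Z)$ of an aggregable portfolio $\mathbf Z$, where $\Phi\ge\mathbf 0$ is non-decreasing and $|\Phi(\mathbf z)|=|\mathbf z|$. Indeed, $I\circ\Phi$ is a feasible policy on $\mathbf Z$. This covers comonotonic lines with arbitrary marginals. After rescaling $\mathbf Z$, it also covers common shock models $A\mathbf Z$ with $A\ge0$ and $\mathbf Z$ as in item 1.

### 3.2 Pareto-optimal policies under general DRMs

#### 3.2.1 Explicit solutions

We say that the weight $\lambda$ satisfies the *separation condition* if
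$$G\wedge H\le\phi\le G\vee H\quad\text{on }[0,1]\quad\text{for some concave function }\phi.\tag{S}$$

**Theorem 3.2 (Solutions of Problem (2.2))** *Let $\mathbf X$ be aggregable, for instance with a density as in Theorem 3.1 satisfying (3.1). Let $\lambda$ satisfy (S).*

*(a) The value of Problem (2.2) is*
$$v(\lambda)=\int_0^\infty(G\wedge H)(S_X(t))\,dt.$$
*An aggregate policy $J_*$ attains it if and only if, for some function $\gamma_*$ with values in $[0,1]$,*
$$J_*'(t)\overset{\text{a.e.}}{=}\begin{cases}1,&r(S_X(t))<0,\\ \gamma_*(t),&r(S_X(t))=0,\\ 0,&r(S_X(t))>0.\end{cases}\tag{3.10}$$

*(b) Let $I\in\mathcal I_d$. Choose $J_1,J_2\in\mathcal I_1$ such that $J_1(X)$ and $J_2(X)$ have the laws of $R(\mathbf X)$ and $I(\mathbf X)$, respectively. Then $I$ is optimal if and only if the following hold, with $G,H,\phi$ evaluated at $S_X(t)$:*

- *$\rho_\phi(R(\mathbf X))+\rho_\phi(I(\mathbf X))=\rho_\phi(X)$;*
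- *almost everywhere, $J_1'=1$ where $G<\phi$ and $J_1'=0$ where $G>\phi$;*
- *almost everywhere, $J_2'=1$ where $H<\phi$ and $J_2'=0$ where $H>\phi$.*

*(c) If $\phi$ can be chosen strictly concave, every solution satisfies $I(\mathbf X)=J_*(X)$ almost surely for some $J_*$ as in (3.10).*

*Proof* By Lemma 2.1(a), an aggregate policy $J$ has objective value
$$\int_0^\infty[G(S_X)(1-J')+H(S_X)J']\,dt.$$
This is at least $v(\lambda)$, with equality exactly under (3.10). That is the argument of Lo and Tang (2019).

Now let $I\in\mathcal I_d$, and write $a_-=\max(-a,0)$. Condition (S) gives
$$G\wedge H=\phi-(G-\phi)_--(H-\phi)_-.$$
Apply Lemma 2.1(a) to $J_1$ with $\varphi=G-\phi$ and to $J_2$ with $\varphi=H-\phi$. We obtain
$$\begin{aligned}\lambda x(I)+(1-\lambda)y(I)-v(\lambda)={}&\big[\rho_\phi(R(\mathbf X))+\rho_\phi(I(\mathbf X))-\rho_\phi(X)\big]\\&+\int_0^\infty\big[(G-\phi)J_1'+(G-\phi)_-\big]dt\\&+\int_0^\infty\big[(H-\phi)J_2'+(H-\phi)_-\big]dt.\end{aligned}\tag{3.11}$$
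The first term is non-negative by Lemma 2.1(b). Both integrands are non-negative because $0\le J_1',J_2'\le1$. This proves (a), and the conditions for the three terms to vanish are those in (b).

Under the hypothesis of (c), Lemma 2.1(c) gives $I(\mathbf X)=F_{I(\mathbf X)}^{-1}(U)=J_2(X)$. Thus $J_2$ is an optimal aggregate policy and satisfies (3.10). □

#### 3.2.2 Discussions

For $d=1$, every loss is aggregable and the first term of (3.11) vanishes for any $\phi$. Concavity is then superfluous, and the argument recovers Theorem 3.1 of Lo and Tang (2019) in full.

For $d\ge2$, condition (S) holds at every weight in each of two situations.

- The insurer's distortion is concave, while $g_r$ and $h$ are arbitrary. Take $\phi=G$.
- The reinsurer's distortion is concave and $h$ is linear, while $g_i$ is arbitrary. Take $\phi=H$.

It can also hold when neither distortion is concave. For example, take $\lambda=1/2$, let the insurer use $\mathrm{VaR}_\alpha$, and let $g_r$ be any distortion dominating $\min\{p/(1-\alpha),1\}$. If $G\wedge H$ is itself concave, subadditivity alone suffices (compare Theorem 3(i) of Ghossoub et al. (2025)). In the other cases the proof relies on aggregability, which the next result shows cannot be weakened.

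**Proposition 3.1 (Necessity of aggregability)** *Let $X$ be integrable, $\lambda=1$ and $h(p)=p$, so that (S) holds. If an aggregate policy solves Problem (2.2) for every Lipschitz distortion $g_i$, then $\mathbf X$ is aggregable.*

*Proof* Let $b\ge0$ be smooth with compact support in $(0,1)$. For small $\varepsilon>0$, $g_i(p)=p-\varepsilon b(p)$ is a distortion, and the objective equals $\mathbb E[X]-\varepsilon\rho_b(R(\mathbf X))$. Among aggregate policies it is minimized by ceding nothing. Hence $\rho_b(R(\mathbf X))\le\rho_b(X)$ for all $R\in\mathcal I_d$. Since $\rho_b(Y)=\int_{(0,1)}b(1-u)\,dF_Y^{-1}(u)$ and $b$ is arbitrary, (2.1) follows. □

**Proposition 3.2 (Necessity of separation without crossing)** *Suppose that $G$ and $H$ are continuous, that $r$ does not change sign, and that (S) fails. Then, for some portfolio of two independent uniform lines, a policy in $\mathcal I_2$ has objective value below $v(\lambda)$.*

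*Proof* Exchanging $I$ and $R$ if necessary, assume $G\le H$, so that $v(\lambda)=\rho_G(X)$. The least concave majorant of $G$ exceeds $H$ somewhere. By continuity, there are $0<p_1<p_2<1$ and $\tau\in(0,1)$ such that
$$H(p)<(1-\tau)G(p_1)+\tau G(p_2),\qquad p=(1-\tau)p_1+\tau p_2.\tag{3.12}$$

Let $X_1$ and $X_2$ be independent and uniform on $[0,\delta]$ and $[0,1]$. For $s\in[\delta,1]$ we have $\mathbb P(X>s\mid X_1)=1-s+X_1$. For small $\delta$, there are $\delta<s_2<s_1<1$ with $S_X(s_j)=p_j$. With $\ell(s)=s_+\wedge\varepsilon$, define
$$I(\mathbf x)=\ell(|\mathbf x|-s_1)\vee\big[\ell(|\mathbf x|-s_2)\wedge\ell(x_1-(1-\tau)\delta)\big].$$
This belongs to $\mathcal I_2$, which is closed under maxima and minima. Uniformly in $0<t<\varepsilon$, $S_{I(\mathbf X)}(t)=p+O(\varepsilon)$. Therefore $\rho_H(I(\mathbf X))=\varepsilon H(p)+o(\varepsilon)$.

Put $L=\ell(X_1-(1-\tau)\delta)$ and $m=\mathbb E[L]=\tau\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$,
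$$\{R(\mathbf X)>t\}=\begin{cases}\{X>t\},&t<s_2,\\ \{X>t+L\},&s_2\le t<s_1,\\ \{X>t+\varepsilon\},&t\ge s_1.\end{cases}$$
The middle event has probability $S_X(t+m)$. Hence
$$\begin{aligned}\rho_G(R(\mathbf X))&=\rho_G(X)-\int_{s_2}^{s_2+m}G(S_X(t))\,dt-\int_{s_1+m}^{s_1+\varepsilon}G(S_X(t))\,dt\\&=\rho_G(X)-\varepsilon[\tau G(p_2)+(1-\tau)G(p_1)]+o(\varepsilon).\end{aligned}$$
By (3.12), the objective is below $\rho_G(X)$ for small $\varepsilon$. □

Once (3.12) holds, the proof needs continuity only at $p_1$, $p$ and $p_2$. It therefore also applies when both parties use VaR at levels in $(0,1)$ and $\lambda=1/2$. The single-loss solution for that case does not extend to multi-line treaties in general.

#### 3.2.3 Pareto frontier

Let $\mathcal R=\{(x(J),y(J)):J\in\mathcal I_1\}$ be the risk set of aggregate policies.

**Corollary 3.1 (Invariance of the frontier)** *Let $\mathbf X$ be aggregable, and suppose that (S) holds for every $\lambda\in[0,1]$. For each $I\in\mathcal I_d$ there is $J\in\mathcal I_1$ with $x(J)\le x(I)$ and $y(J)\le y(I)$. The two classes thus have the same convex Pareto frontier. Every Pareto-optimal policy solves Problem (2.2) for some $\lambda\in[0,1]$, and every solution with $0<\lambda<1$ is Pareto-optimal.*

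*Proof* By Lemma 2.1(a), $\mathcal R$ is a weak-star continuous affine image of $\{0\le J'\le1\}\subset L^\infty$. It is therefore compact and convex. By the separating hyperplane theorem,
$$\mathcal R+\mathbb R_+^2=\{(x,y):\lambda x+(1-\lambda)y\ge v(\lambda)\text{ for all }\lambda\in[0,1]\}.\tag{3.13}$$
Theorem 3.2 places every $(x(I),y(I))$ in this set. Each minimal point of the set has a supporting line with a non-negative normal. Finally, a strict Pareto improvement lowers every weighted sum with positive weights. □

At $\lambda=0$ or $1$, a solution need not be Pareto-optimal unless ties are broken in favor of the other party.

### 3.3 Pareto-optimal policies under VaR and TVaR

Let the insurer use $\mathrm{VaR}_\alpha$ and the reinsurer use Tail Value-at-Risk (TVaR) at level $\beta$. Take $h(p)=(1+\theta)p$, with $\theta>0$ and $\theta/(1+\theta)<\beta\le\alpha<1$. Then (S) holds at every weight, and
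$$r(p)=(2\lambda-1)(1+\theta)p-\lambda1_{\{p>1-\alpha\}}+(1-\lambda)\Big(\frac{p}{1-\beta}\wedge1\Big).$$
For $\lambda>1/2$, this is negative exactly on $(1-\alpha,1/(1+\theta))$. On any aggregable portfolio with finite mean, the single aggregate layer
$$I_*(\mathbf x)=\Big(|\mathbf x|\wedge F_X^{-1}(\alpha)-F_X^{-1}\Big(\frac{\theta}{1+\theta}\Big)\Big)_+$$
is therefore optimal in $\mathcal I_d$.

For example, two Pareto lines with joint density $12(1+x_1+x_2)^{-5}$ have $S_X(t)=(1+4t)(1+t)^{-4}$. With $\alpha=0.95$ and $\theta=0.1$, the layer runs from approximately $0.156$ to $3.02$. No combination of line-specific deductibles, limits or quota shares in $\mathcal I_2$ improves on it.

## 4 Pareto-optimal reinsurance policies subject to individual risk constraints

Given risk limits $L_i$ and $L_r$, consider
$$\inf_{I\in\mathcal I_d}\,[\lambda x(I)+(1-\lambda)y(I)]\quad\text{subject to}\quad x(I)\le L_i,\quad y(I)\le L_r.\tag{4.1}$$
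Corollary 3.1 makes the planar search of Lo and Tang (2019) valid for the whole multi-line class.

**Theorem 4.1 (Solutions of Problem (4.1))** *Under the assumptions of Corollary 3.1, Problem (4.1) is feasible if and only if*
$$\mu L_i+(1-\mu)L_r\ge v(\mu)\quad\text{for all }\mu\in[0,1].$$
*Suppose that it is feasible and $0<\lambda<1$. Let $J_\lambda$ be any policy of the form (3.10).*

*(a) If $J_\lambda$ meets both limits, it solves Problem (4.1).*

*(b) If $x(J_\lambda)>L_i$, the problem is solved by a Pareto-optimal aggregate policy with $x=L_i$. This policy has the form (3.10) for some weight $\lambda_*\ge\lambda$.*

*(c) If $y(J_\lambda)>L_r$, the same holds with $y=L_r$ and $\lambda_*\le\lambda$.*

*Proof* By Corollary 3.1, it suffices to search in $\mathcal R$. The feasibility criterion is (3.13), and (a) is immediate.

For (b), let $(x_0,y_0)$ be the risk pair of $J_\lambda$. Every feasible $(x,y)\in\mathcal R$ has $x<x_0$, and hence $y>y_0$ by the optimality of $J_\lambda$. Move from $(x,y)$ toward $(x_0,y_0)$ until the first coordinate equals $L_i$. This preserves feasibility and does not raise the objective. It strictly lowers $y$ unless $x=L_i$ already.

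Consequently, the lowest point $(L_i,y_*)$ of $\mathcal R$ on that vertical line is feasible, optimal and Pareto-optimal. It minimizes the weighted sum for some $\lambda_*$, so its policy has the form (3.10). Comparing the two minimizers gives
$$\lambda(L_i-x_0)+(1-\lambda)(y_*-y_0)\ \ge\ 0\ \ge\ \lambda_*(L_i-x_0)+(1-\lambda_*)(y_*-y_0).$$
Since $L_i<x_0$ and $y_*>y_0$, we have $\lambda_*\ge\lambda$. Part (c) is symmetric. □

When one party is risk-averse, the reduction extends beyond DRMs and beyond two constraints.

**Proposition 4.1 (One-sided improvement)** *Let $\mathbf X$ be aggregable with finite mean, and let $I\in\mathcal I_d$. There is an aggregate policy whose ceded loss has the law of $I(\mathbf X)$ and whose retained loss is at most $R(\mathbf X)$ in convex order. The same holds with the ceded and retained losses exchanged.*

*Proof* Choose $J\in\mathcal I_1$ such that $J(X)$ has the law of $I(\mathbf X)$. Then $F_{X-J(X)}^{-1}=F_X^{-1}-F_{I(\mathbf X)}^{-1}$. Lemma 2.1(b), with $\varphi(p)=p\wedge s$, gives
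$$\int_{1-s}^1F_{X-J(X)}^{-1}\le\int_{1-s}^1F_{R(\mathbf X)}^{-1},\qquad0\le s\le1,$$
with equality at $s=1$. This is the convex order. The second assertion is symmetric. □

Suppose, then, that the insurer's criteria are consistent with convex order. Aggregate policies suffice under any law-invariant premium and any family of law-invariant criteria for the reinsurer, such as VaR limits at every probability level.

## 5 Concluding remarks

The policies of Lo and Tang (2019) remain optimal among all multi-line treaties free of moral hazard when the portfolio is aggregable and a concave function separates the weighted distortions. Theorem 3.1 supplies a checkable condition for aggregability that allows general patterns of positive dependence within the log-concave MTP₂ class, as well as heavy-tailed frailty models.

Three limitations remain. Condition (3.1) is exact for a density together with all its log-concave MTP₂ reweightings, but an individual portfolio may be aggregable without satisfying it. The necessity of (S) has been established only for weighted distortions that do not cross. Finally, when both parties use VaR, joint treaties can strictly outperform aggregate ones, and their optimal form is not determined here.
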